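# A GAP THEOREM FOR MULTICRITERION PATH PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study path problems in circuit-free graphs with $m$ arcs. The arcs take arbitrary values in a fixed monoid, and efficiency is any notion that obeys the principle of optimality. The worst-case number of non-equivalent efficient paths is shown to be either $2^{\Theta(m)}$ or at most $2^{2^{O((\log m)^\gamma)}}$ for some $\gamma<1$. The first case occurs exactly when Hansen's chains of double arcs, of every length, can be made fully efficient. No single $\gamma<1$ serves for all problems of the second kind. For commutative monoids and a strong form of the principle, the second bound becomes quasi-polynomial. For a fixed number of commutative, totally ordered criteria it becomes polynomial, and the polynomial problems are characterized.

## 1. INTRODUCTION

A route in a transportation or communication network may be judged by its cost, its capacity, its reliability, its few worst segments or the distribution of its travel time. When such criteria conflict, one looks for the efficient routes. The first question is then whether they are few enough to be listed.

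P. Hansen [12] began a systematic study of this question with ten bicriterion problems. He found that a problem with a bottleneck criterion is easy, whereas two additive criteria can give exponentially many efficient paths. His example is a chain of independent binary choices.

Later work has refined the easy cases, see E.Q.V. Martins [14], and has approximated the hard ones, see A. Herzel et al. [13] and V. Ashvinkumar [2]. A third behaviour has also been found. For two additive criteria, the worst-case number of extreme supported paths is $m^{\Theta(\log m)}$, by results of D. Gusfield [11] and P. Carstensen [4]; see [3] and [9] for extensions. General algebraic models of path problems, with labelling algorithms, are given by M. Gondran and M. Minoux [10], P. Perny and O. Spanjaard [16], and J.L. Sobrinho and M.A. Ferreira [17]. To our knowledge, the rates of growth possible in such models have not been determined.

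This paper shows that Hansen's example is the only source of exponential growth among problems that obey the principle of optimality. If it cannot be reproduced at every length, then the number of non-equivalent efficient paths is $2^{m^{o(1)}}$. In particular, no such problem has worst-case growth $2^{\sqrt m}$ or $2^{m/\log m}$.

The problems are defined in the next section. The gap theorem is proved in section 3, together with examples showing that its unusual bound has the right form. Commutative problems are treated in section 4. In section 5, Hansen's classification is extended to every finite combination of commutative, totally ordered criteria. Section 6 lists the questions left open.

## 2. ALGEBRAIC PATH PROBLEMS

Let $M$ be a *monoid*, that is, a set with an associative product and a unit $1$. Let $G$ be a circuit-free directed graph, possibly with parallel arcs, with an initial vertex $s$ and a terminal vertex $t$. Each arc has a *value* in $M$. The value of a path is the product, in order, of the values of its arcs. Paths with the same value are *equivalent*. Write $X_{uv}$ for the set of values of the paths from $u$ to $v$, with $X_{uu}=\{1\}$.

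An *efficiency rule* assigns to each finite set $X\subset M$ a subset $E(X)$ of *efficient* values. It is required to obey the *principle of optimality*:

**(W)** If $a,b\in M$ and $aXb\subset Y$, then $E(Y)\cap aXb\subset aE(X)b$.

Thus any part of an efficient path can be replaced by an efficient part without changing the value of the whole. For $a=b=1$ this is the choice axiom of H. Chernoff [5]. The *strong principle*, which implies (W), asks that the part be efficient already:

**(S)** If $x\in X$, $aXb\subset Y$ and $axb\in E(Y)$, then $x\in E(X)$.

A *path problem* is a pair $(M,E)$ satisfying (W). Two families of examples should be kept in mind.

DOMINANCE. Let $M$ carry a partial order such that $x\le y$ implies $axb\le ayb$, and let $E(X)$ be the set of minimal elements of $X$. To check (W), let $axb\in E(Y)$ with $x\in X$, and take $x'\in E(X)$ with $x'\le x$. Then $ax'b\in Y$ and $ax'b\le axb$, so these two values are equal. If multiplication preserves strict inequalities, (S) holds too. This family contains Hansen's ten problems and stochastic dominance for sums of independent travel times. It also contains non-commutative problems, such as the composition of non-decreasing arrival-time functions, ordered pointwise.

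SUPPORT. Let $M=(\mathbb R^q,+)$, and let $E(X)$ consist of the points that uniquely minimize over $X$ some linear form with positive coefficients. This rule satisfies (S).

Let $N(m)$ be the maximum of $|E(X_{st})|$ over all valued graphs with at most $m$ arcs. Clearly $N(m)\le2^m$.

The *chain* $C_r$ has vertices $0,1,\dots,r$ and two parallel arcs from $k-1$ to $k$ for each $k$. Up to subdivision it is the graph of theorem 1 in [12]. Call a valued chain *fully efficient* if its $2^r$ paths from $0$ to $r$ have distinct values, all efficient. The *dimension* of a problem is the supremum of the $r$ for which $C_r$ can be made fully efficient. Infinite dimension gives $N(m)\ge2^{\lfloor m/2\rfloor}$. Table 1 shows what happens otherwise.

| Hypotheses | Upper bound on $N(m)$ | Growth reached by some problem |
|---|---|---|
| (W) | $2^{2^{O((\log m)^{d/(d+1)})}}$ | $2^{2^{\Omega((\log m)^\gamma)}}$ for any $\gamma<1$, with $d$ depending on $\gamma$ |
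| (S), $M$ commutative | $m^{O(d\log^2m)}$ | $m^{\Omega(\log m)}$, by [4] |
| Fixed number of commutative, totally ordered criteria | polynomial | polynomial of any degree |

Table 1. Problems of finite dimension, at most $d$.

Logarithms are to base 2, and $m\ge2$.

In the proofs of theorems 1 and 3 the graph is put in *layered form*. Delete the vertices and arcs that lie on no path from $s$ to $t$, and number the remaining vertices $0,1,\dots$ in topological order. Renumber $t$ as $\lambda=2^L$, where $m\le\lambda<2m$. Subdivide each arc at every intermediate number, giving the value $1$ to all its pieces but the first. The set $X_{st}$ is unchanged. There are now layers $0,\dots,\lambda$, each with at most $m$ vertices and at most $m$ outgoing arcs.

## 3. COMPLEXITY OF GENERAL PATH PROBLEMS

**Theorem 1.** *A path problem of infinite dimension has $N(m)=2^{\Theta(m)}$. A path problem of dimension at most $d$, where $d\ge1$, has*

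$$N(m)\le 2^{2^{O((\log m)^{d/(d+1)})}},$$

*with a constant depending only on $d$.*

*Proof.* The first statement was noted above. For the second, put $r=d+1$ and let $G$ be layered. A *label* is a triple $(u,v,x)$ with $x\in E(X_{uv})$. Its *span* is the number of arcs of a path from $u$ to $v$. Let $T(\ell)$ count the labels of span at most $\ell$, and put

$$h(\ell)=\log\max(T(\ell),4m^2).$$

There are at most $2m^2$ vertices and $2m^2$ arcs, so $h(1)=\log 4m^2$.

Steps a) to c) show that the dimension is at least $r$ whenever there are integers $1=\ell_0\le\ell_1\le\dots\le\ell_r=\ell\le\lambda$ with

$$h(\ell)\,\frac{\ell_k}{\ell}\ \ge\ 16r\,h(\ell_{k-1})\qquad(k=1,\dots,r).\tag{1}$$

Step d) finds such integers if $h(\lambda)$ is too large. The repeated pigeonhole argument in c) is of the kind used by P. Erdős [7] and E. Szemerédi [18] to find cubes in dense sets. Here it is applied at $r$ different scales.

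a) *Choice of the cuts.* Write $h=h(\ell)$. By (1), $h\ge16r\,h(1)$, so there are $2^h$ labels of span at most $\ell$. There are at most $4m^3\le2^{h/2}$ choices of an end vertex and a span. Hence some vertex $v$ has the following property: if $n_j$ counts the labels of span $j$ ending at $v$, then $n_j\ge2^{h/2}$ for some $j\le\ell$.

Let $p$ maximize $n_j2^{-jh/(4\ell)}$ over $0\le j\le\ell$. Then $n_p\ge2^{h/4}$. Put $p_0=p$ and $p_k=\max(p-\ell_k,0)$ for $k\ge1$, so that $p_r=0$. We have

$$n_{p_k}\le n_p\,2^{-\ell_kh/(4\ell)}\le n_p\,2^{-4r\,h(\ell_{k-1})}\qquad(k=1,\dots,r).\tag{2}$$

The first inequality follows from the choice of $p$ if $p\ge\ell_k$, and from $n_0\le1$ otherwise. The second follows from (1).

b) *Coding of the labels.* Let $(u,v,x)$ be a label of span $p_{k-1}$. Take a path of value $x$, and cut it at the vertex $u'$ lying $p_k$ layers before $v$. Apply (W) to its second part and then to its first. This gives labels $(u,u',y)$ and $(u',v,z)$ with $x=yz$. Fix one such decomposition for each $k$ and each label.

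By iteration, each of the $n_p$ labels of span $p$ receives a *code* $(y_1,\dots,y_r)$, whose letters are labels. The code determines the original label, whose value is the product of the values of the letters. The letter $y_k$ has span at most $\ell_k$, so there are at most $2^{h(\ell_k)}$ possibilities for it. There are at most $n_{p_k}$ possibilities for the tail $(y_{k+1},\dots,y_r)$.

c) *Extraction of a chain.* Let $S_0$ be the set of codes with the most frequent initial vertex $u$. Then $|S_0|\ge n_p2^{-h(1)}$. We construct sets $S_0\supset S_1\supset\dots\supset S_r$ and pairs of distinct letters $\{a_k,b_k\}$ with three properties:

- all codes of $S_k$ have the same first $k$ letters;
- a code of $S_k$ remains in $S_0$ when, for each $j\le k$, its $j$-th letter is replaced by either of $a_j,b_j$;
- $|S_k|\ge|S_{k-1}|\,2^{-3h(\ell_k)}$.

Suppose $S_{k-1}$ has been found. By (2),

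$$|S_{k-1}|\ge n_p2^{-3r\,h(\ell_{k-1})}\ge2n_{p_k}.$$

Group its codes by their tails $(y_{k+1},\dots,y_r)$, and choose a leader in each group. At least half of the codes are not leaders. Each of these differs from its leader in the $k$-th letter only. Let $(a_k,b_k)$ be the most frequent pair formed by the letter of the leader and the letter of the code, and let $S_k$ consist of the non-leaders that give this pair. There are at most $2^{2h(\ell_k)}$ pairs, which gives the third property. The second holds because a code of $S_k$ and its leader both belong to $S_{k-1}$. The first is clear.

As $S_r$ is not empty, $S_0$ contains all $2^r$ codes of $\{a_1,b_1\}\times\dots\times\{a_r,b_r\}$. Their values form a set $X$ of $2^r$ distinct elements of $E(X_{uv})$. By (W) with $a=b=1$, we have $E(X)=X$. Giving the $k$-th pair of arcs of $C_r$ the values of $a_k$ and $b_k$ therefore makes $C_r$ fully efficient.

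d) *Choice of the scales.* Put $\varphi(i)=\log(h(2^i)/h(1))$ for $0\le i\le L$. Let

$$c=\log16r,\qquad \theta=(c\,3^{r-1}/L)^{1/r}.$$

We may assume $m$ so large that $\theta\le1$. Suppose that $\varphi(L)\ge2\theta L$, and let $i$ maximize $\varphi(i)-\theta i$. Then

$$\varphi(i)\ge\theta L,\qquad\varphi(i)-\varphi(i-e)\ge\theta e\quad(0\le e\le i).\tag{3}$$

Define $e_r=0$ and $e_{k-1}=\lceil(e_k+c)/\theta\rceil$ for $k=r,\dots,2$. Then $e_1\ge\dots\ge e_r$ and $e_{k-1}+c\le3(e_k+c)/\theta$. Hence

$$e_1+c\le c\,3^{r-1}\theta^{1-r}=\theta L.$$

Put $\ell_0=1$ and $\ell_k=2^{\max(i-e_k,0)}$ for $k\ge1$. Since $\log(\ell_r/\ell_k)\le e_k$, condition (1) holds if

$$\varphi(i)-\varphi(\log\ell_{k-1})\ge e_k+c\qquad(k=1,\dots,r).$$

This follows from the first part of (3) when $\ell_{k-1}=1$, and from the second part otherwise. The dimension would then be at least $r$, a contradiction.

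So $\varphi(L)<2\theta L=O(L^{1-1/r})$. Finally $\log h(1)=O(\log L)$ and $|E(X_{st})|\le2^{h(\lambda)}$. ∎

Note that $C_r$ is planar, and can be made simple with degrees at most 3 by inserting arcs of value $1$. Planarity and such a bound on the degrees therefore never move a problem across the gap. Their effect was one of the questions raised in [12].

One might expect the true bound in theorem 1 to be quasi-polynomial. It is not, and the exponent of $\log m$ must tend to 1 as the dimension grows.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a dominance problem of finite dimension with*

$$N(m)\ge2^{2^{\Omega((\log m)^\gamma)}}.$$

*The same growth is reached by a problem of finite dimension satisfying* (S).

*Proof.* The values will be words subject to linear checks on intervals of all scales.

a) *The checks.* For integers $\nu\ge0$ put

$$g(\nu)=\lceil2^{\nu^\gamma}\rceil,\qquad\Lambda(\nu)=2^{\nu+1}g(\nu).$$

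Then $\Lambda(0)=2$, $\Lambda(1)=8$ and $\Lambda(\nu+1)\ge2\Lambda(\nu)$. For $\ell\ge2$, let $\kappa(\ell)$ be the largest $\nu$ with $\Lambda(\nu)\le\ell$. If $w=\kappa(\ell)$, then

$$\ell<\Lambda(w+1)\le2^{w+w^\gamma+4}.\tag{4}$$

The *order* of a positive integer is the exponent of 2 in it. Fix $n$. For each $j$, of order $\nu$ say, the interval $[j,j+\Lambda(\nu)]$ is called a *check* if it lies in $[1,n]$. Both of its ends have order $\nu$.

Let $Q$ be a prime with $n^5<Q\le2n^5$. Each check carries a linear form over $\mathbb F_Q$ in the positions it contains; the coefficients are chosen in b). A word over $\mathbb F_Q$ indexed by an interval $W\subset[1,n]$ is *legal* if the forms of all checks contained in $W$ vanish on it.

No check starts at a multiple of $2^{\kappa(n)+1}$, and $[1,n]$ contains at least $g(\kappa(n))$ such multiples. So there are at least $Q^{g(\kappa(n))}$ legal words on $[1,n]$.

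b) *Rigid intervals.* Let $I\subset W$ be intervals, with $A$ positions of $W$ before $I$ and $B$ after it. Call $I$ *rigid in* $W$ if $A,B\ge2$ and

$$g(\mu)\ge1+|I|/2^{\mu'+1},\qquad\text{where }\mu=\kappa(\min(A,B)),\quad\mu'=\kappa(\max(A,B)).$$

We claim that the positions of a rigid interval can be matched to distinct checks that contain them and lie in $W$.

A position of order at most $\mu'$ and different from $\mu$ is matched to the check starting there if $B\ge A$, and to the check ending there otherwise.

The remaining positions have order $\mu$ or order greater than $\mu'$. Let $D$ be the number of the latter; by rigidity, $D\le g(\mu)$. Let $z_1$ be the first integer of order $\mu$ with $z_1\ge\min I$, and put $z_i=z_1+(i-1)2^{\mu+1}$ for all integers $i$. The $i$-th remaining position $p$, in increasing order, satisfies $z_{i-D}\le p\le z_i$. Match it to the check $[z_{i-D},z_{i-D+g(\mu)}]$. This check contains $p$. It starts at or after $\min I-\Lambda(\mu)$ and ends at or before $p+\Lambda(\mu)$, so it lies in $W$. This proves the claim.

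Regard the coefficients of the forms as independent indeterminates. For each rigid pair $(I,W)$, take the square matrix whose rows are the matched checks and whose columns are the positions of $I$. By the matching, its determinant is a non-zero polynomial, of degree at most $n$. The product of these determinants has degree at most $n^5<Q$, so it is non-zero at some point over $\mathbb F_Q$. Fix the coefficients at such a point. Then *two legal words on $W$ that agree outside a rigid interval are equal.*

c) *There are few disjoint non-rigid intervals.* We show that the number of disjoint non-empty intervals that are not rigid in $W$ is bounded in terms of $\gamma$ alone. Put $\ell=|W|$, $w=\kappa(\ell)$ and $\theta=w^{\gamma-1}$. We may assume $\ell$ so large that $\theta\le1/2$. At most one of the intervals lies in neither half of $W$. The definition of rigidity is symmetric, so it suffices to count those in the left half.

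Discard the first eight of them, and call the others $I_1,I_2,\dots$ from left to right. Let $A_k\ge8$ be the number of positions of $W$ before $I_k$. Put $u_k=\log(\ell/A_k)$ and $\mu=\kappa(A_k)\ge1$. Here $B\ge\ell/2$, so $\mu'\ge w-1$. As $I_k$ is not rigid,

$$|I_k|>(g(\mu)-1)2^w\ge2^{w+\mu^\gamma-1}.$$

Since $\Lambda$ at least doubles at each step, $w-\mu\le u_k+1$. Hence $w^\gamma-\mu^\gamma\le\theta(w-\mu)\le\theta u_k+1$. With (4) this gives

$$|I_k|/\ell>2^{-6-\theta u_k}.\tag{5}$$

Now $A_{k+1}\ge|I_k|$, so $u_{k+1}<6+\theta u_k$, and therefore $u_{k+1}\le12+\theta^ku_1$. By (4), $u_1\le6w$. Thus $u_{k+1}\le18$ as soon as $k\ge1/(1-\gamma)$. By (5), each interval from that point on has more than $2^{-15}\ell$ positions, so there are fewer than $2^{15}$ of them.

d) *The problem.* Let $M$ consist of a unit $1$, an absorbing element $\infty$, and all legal words on non-empty intervals, for all $n$. A word records its $n$ and its interval. The product of two words is their concatenation if they have the same $n$, the second interval immediately follows the first, and the result is legal. Otherwise it is $\infty$. Restrictions of legal words to subintervals are legal, so the product is associative. Order $M$ by making $\infty$ greatest and all other elements incomparable. This defines a dominance problem.

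Suppose $C_r$ is fully efficient, with values $a_k\ne b_k$ on its $k$-th pair of arcs. No path has value $\infty$. Choose in each pair a value other than $1$. These values are words on consecutive intervals $I_1,\dots,I_r$, with union $W$. For $1<k<r$, the other value of the $k$-th pair must fill the same gap $I_k$. This gives two distinct legal words on $W$ that agree outside $I_k$. So $I_2,\dots,I_{r-1}$ are not rigid, and $r$ is bounded by c).

On the other hand, put $n$ bundles of $Q$ parallel arcs in series, the $j$-th bundle carrying the one-letter words at position $j$. This graph has at most $2n^6$ arcs and at least $Q^{g(\kappa(n))}$ efficient values. By (4), $\kappa(n)\ge(\log n-4)/2$, which gives the stated growth.

Finally, the rule $E(X)=X\setminus\{\infty\}$ satisfies (S), and the same argument applies to it. ∎

## 4. COMMUTATIVE PATH PROBLEMS

When the order of the arcs does not matter, distant parts of a path can be brought together. Under the strong principle this widens the gap considerably.

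**Theorem 3.** *If $M$ is commutative, $E$ satisfies* (S) *and the dimension is at most $d$, where $d\ge1$, then $N(m)\le m^{O(d\log^2m)}$.*

*Proof.* Let $G$ be layered. Number its arcs, and give the $i$-th arc the weight $2^i$. For each value in $E(X_{st})$, choose the lightest path having that value. Let $F$ be the family of chosen paths.

A *block of level* $j$ is a range of layers $[i2^j,(i+1)2^j]$. A *slot* of the block is a pair of vertices, one in its first layer and one in its last. A *switch* is a pair of distinct paths joining the two vertices of a slot. Consider a set of switches in distinct blocks of one level. A family $H\subset F$ *shatters* this set if, for every choice of one path from each switch, some member of $H$ contains all the chosen paths.

a) *$F$ shatters no set of $d+1$ switches.* Suppose it does. Each choice has a product of values; let $X$ be the set of these products. Take a choice with product $x$, and a member $P$ of $F$ that contains it. Let $a$ be the product of the values of the other arcs of $P$. Substituting the other choices in $P$ shows that $aX\subset X_{st}$. Since $ax$ is efficient, (S) gives $x\in E(X)$.

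Two different choices have different products. Otherwise, in a member of $F$ containing the heavier choice, we could substitute the lighter one without changing the value. So the values of the switches make $C_{d+1}$ fully efficient, a contradiction.

b) *Passing from one level to the next.* Call $H\subset F$ *$j$-consistent* if, for each slot of level $j$, all members of $H$ through its two vertices use the same subpath between them. By convention $F$ is $(-1)$-consistent. We show that a $(j-1)$-consistent family $H_0$ is a union of $m^{O(d\log m)}$ families that are $j$-consistent. The argument adapts the halving method of N. Alon, S. Hanneke, R. Holzman and S. Moran [1] for partial concept classes, which rests on A. Pajor's count of shattered sets [15].

The *options* of a slot of level $j$ are the subpaths that members of $H_0$ use for it. An option is a single arc if $j=0$, and is determined by its middle vertex otherwise. So each slot has at most $m$ options. There are at most $2m^3$ slots, hence at most $2m^4$ options and $m^5$ switches formed from them.

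For $H\subset H_0$, let $\sigma(H)$ be the number of sets of these switches that $H$ shatters. By a),

$$1\le\sigma(H)\le(m^5+1)^d\quad\text{if }H\ne\emptyset,\qquad\sigma(\emptyset)=0.$$

Write $H_A$ for the members of $H$ that contain the option $A$. For two options $A,B$ of one slot,

$$\sigma(H)\ge\sigma(H_A)+\sigma(H_B).\tag{6}$$

Indeed, a set shattered by $H_A$ or by $H_B$ is shattered by $H$, and has no switch in the block of that slot. If both shatter it, then $H$ also shatters the set obtained by adding the switch $\{A,B\}$.

By (6), each slot has at most one option $A$ with $\sigma(H_A)>\sigma(H)/2$. Call such an option the *default* of the slot. The members of $H$ that use only defaults form a $j$-consistent family. Every other member belongs to one of at most $2m^4$ families $H_A$ with $\sigma(H_A)\le\sigma(H)/2$. Treat each of these families in the same way. The recursion has depth at most $d\log(m^5+1)$, so it produces $m^{O(d\log m)}$ families.

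c) *Conclusion.* Apply b) for $j=0,\dots,L$. An $L$-consistent family has at most one member, so $|F|\le m^{O(d\log^2m)}$. ∎

Theorem 2 shows that commutativity is needed here. Nor can the bound be made polynomial. The support rule in $\mathbb R^2$ has dimension 1, because the preferred arc of a pair changes at most once as the ratio of the two coefficients increases. Yet it has $N(m)=m^{\Omega(\log m)}$ [4].

## 5. POLYNOMIAL ALGORITHMS

For dominance problems, a bound on $N(m)$ is also a bound on the work of the usual labelling method, which we recall.

ALGORITHM 1 : DOMINANCE.

a) *Initialisation.* Delete the vertices that cannot be reached from $s$, and sort the others topologically. Set $R_s=\{1\}$.

b) *Computation of the labels.* For each further vertex $v$ in turn, form all products $xa$, where $a$ is the value of an arc $(u,v)$ and $x\in R_u$. Let $R_v$ be the set of minimal products. Store with each of them one arc and one value $x$ that produce it.

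c) *Output.* Print $R_t$, and recover one path for each of its values.

By induction $R_v=E(X_{sv})$, so $|R_v|\le N(m)$. The algorithm thus uses $O(m^2N(m)^2)$ products and comparisons. It is subexponential or quasi-polynomial for the dominance problems of finite dimension covered by theorems 1 and 3 respectively. We now determine when it is polynomial for problems of Hansen's type.

A *criterion* is a commutative monoid, now written additively, with a total order such that $x\le y$ implies $x+z\le y+z$. In this section we also allow the arc values to be restricted to a non-empty subset $A$ of the monoid. Given $q$ criteria, each arc carries any vector of permitted values. Vectors are compared coordinatewise, and $N(m)$ is defined as before.

The *breadth* of a criterion is the supremum of the $k$ for which some $k$ elements of $A$ have $2^k$ distinct subset sums.

**Theorem 4.** *Fix $q\ge2$ criteria. If two of them have infinite breadth, then $N(m)\ge2^{\lfloor m/2\rfloor}$. Otherwise, let $b$ be the sum of the $q-1$ smallest breadths. Then $N(m)\le(m^2+1)^b$, and algorithm 1 uses a polynomial number of additions and comparisons.*

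*Proof.* a) *Finite breadth.* We use standard monomials, as in [6]. Take a criterion of finite breadth $\beta$, with arc values $z_1,\dots,z_m$. Give each $\alpha\in\mathbb N^m$ the value $\sum\alpha_iz_i$. Order $\mathbb N^m$ by the sum of the coordinates, and then lexicographically. Call $\alpha$ *standard* if it is the first vector having its value.

This order is compatible with addition. So every vector lying coordinatewise below a standard vector is standard, and all these vectors have distinct values. A standard vector therefore has at most $\beta$ non-zero coordinates. The standard vector of a path value has coordinate sum at most $m$. Hence the criterion takes at most $(m^2+1)^\beta$ values on paths.

Two efficient vectors that agree in $q-1$ coordinates are equal. The upper bound follows.

b) *Infinite breadth.* We show that for each $k$ a criterion of infinite breadth has disjoint sets $B_1,\dots,B_k\subset A$, of four elements each, with two properties. First, all subset sums of their union are distinct. Second, for each $i$,

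$$u+\sum_{j>i}v'_j\ \le\ u'+\sum_{j>i}v_j\qquad\text{whenever }u<u'\text{ in }B_i\text{ and }v_j,v'_j\in B_j.\tag{7}$$

This is a lexicographic Ramsey statement, in the spirit of [8].

Take a large subset of $A$ with distinct subset sums. Colour each quadruple $x_1<x_2<x_3<x_4$ according to whether $x_1+x_4>x_2+x_3$. By Ramsey's theorem there are $4k$ elements all of whose quadruples have the same colour. Cut them into $k$ consecutive groups of four. It suffices to check (7) for $i<k$, $v'_j=\max B_j$ and $v_j=\min B_j$.

If the outer sum is always larger, number the groups downwards. Then $u+v'_{i+1}<u'+v_k$, and $v'_{j+1}<v_j$ for $i<j<k$. If the outer sum is always smaller, number the groups upwards. Then $u+v'_k<u'+v_{i+1}$, and $v'_j<v_{j+1}$ for $i<j<k$. In both cases, adding the inequalities gives (7).

c) *The chain.* Take such sets for each of two criteria of infinite breadth. In the $i$-th pair of arcs of $C_k$, give one arc the least element of $B_i$ for the first criterion and the greatest for the second. Give the other arc the opposite choice. For each remaining criterion use the same value on all arcs.

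Consider two paths that first differ at the $i$-th pair. By (7), the two criteria order them in opposite ways. Both inequalities are strict, since the subset sums are distinct. So $C_k$ is fully efficient. ∎

*Example.* MINMAX and MAXMIN have breadth 1, while MINSUM and MAXSUM have infinite breadth. For circuit-free graphs, theorem 4 therefore gives Hansen's division of his ten problems. The number of arcs is a sum with $A=\{1\}$, and has breadth 1. The lexicographic comparison of the $k$ largest arc values has breadth $k$. Any fixed number of these criteria of finite breadth may thus be combined with one arbitrary criterion.

The last of them also gives the growth quoted in table 1. Put $k$ bundles of $n$ arcs in series. Give the $i$-th arc of the $j$-th bundle the value $jn+i$ for that criterion, and the additive cost $(n-i)n^j$. All $n^k$ paths are then efficient and non-equivalent.

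In the exponential case, the difficulty is not only the length of the output. The *constrained problem* asks whether some path meets a given bound on each criterion.

**Theorem 5.** *For any two criteria of infinite breadth, 3-SAT reduces to the constrained problem on series-parallel graphs. For a formula with $k$ occurrences of variables, the graph has $O(k)$ arcs. Its values are drawn from $8k$ constants which, like the two bounds, depend only on $k$. Hence the constrained problem is NP-hard whenever these constants and bounds can be written down in time polynomial in $k$.*

*Proof.* Assume that each clause has three distinct variables, and number the occurrences $1,\dots,k$. For each criterion take the sets $B_i=\{e_i^1<e_i^2<e_i^3<e_i^4\}$ of the preceding proof. An arc for occurrence $i$ with *bit* 1 has the value $e_i^4$ for the first criterion and $e_i^2$ for the second. With bit 0 it has $e_i^2$ for the first and $e_i^4$ for the second.

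Put the following pieces in series. For each variable take two parallel paths, one for each truth value. Each has one arc per occurrence of the variable, with that truth value as its bit. For each clause take seven parallel paths, one for each satisfying assignment of its three variables. Each has one arc per occurrence in the clause, with the complement of the assigned truth value as its bit. The bound for each criterion is $\sum_i(e_i^2+e_i^4)$.

Every path from $s$ to $t$ has exactly two arcs for each occurrence. A path whose two bits differ at every occurrence exists if and only if the formula is satisfiable. Such a path meets both bounds with equality.

For any other path, let $i$ be the first occurrence with equal bits. In one of the criteria, both of its arcs have the value $e_i^4$. In that criterion the value of the path is at least

$$\sum_{j<i}(e_j^2+e_j^4)+(e_i^3+e_i^4)+\sum_{j>i}(e_j^1+e_j^2).$$

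By (7), with $u=e_i^2$, $u'=e_i^3$, $v_j=e_j^1$ and $v'_j=e_j^4$, this sum is at least the bound. It is a different subset sum, so it exceeds the bound. ∎

## 6. CONCLUSIONS

Under the principle of optimality, one family of graphs decides whether a path problem has exponentially many efficient values. If Hansen's chains cannot all be made fully efficient, the growth is $2^{m^{o(1)}}$. It is quasi-polynomial for commutative problems satisfying (S), and polynomial for a fixed number of commutative, totally ordered criteria. The three levels are distinct.

The results were stated for circuit-free graphs. For a dominance problem in which every value is at least the unit, removing a circuit never worsens a path. An arbitrary graph can then be unrolled into a circuit-free one with $O(m^2)$ arcs and the same efficient values, so the three kinds of upper bound carry over.

Three questions remain open. The best exponent in theorem 1 for a given dimension is not determined; theorem 2 shows only that it tends to 1. In theorem 3, the exponent $\log^2m$ may be reducible to $\log m$. Finally, we do not know whether a quasi-polynomial bound holds for commutative problems under (W) alone.
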